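# One Identity Explains the Inefficiency of Heavy Ball on Quadratics as Momentum Approaches 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Sun, Li and Lu (IJCAI 2024) explain why the stochastic heavy ball method (SHB) deteriorates when its momentum parameter $\beta$ is close to 1. They treat strongly convex quadratics by estimating powers of a $2d\times2d$ iteration matrix. We replace these estimates by one scalar identity and the Cauchy–Schwarz inequality.

Their main theorem concerns noise with a constant nonzero covariance, a small learning rate $\gamma$, and $1-\beta=\Theta(\gamma^\tau)$ with $1\le\tau\le2$. It asserts that the mean squared error of two consecutive iterates is $\Theta(\gamma^{2-\tau})$ at every iteration. As printed, this is false, so we prove a corrected statement. The lower bound $\Omega(\gamma^{2-\tau})$ holds after an explicit initial phase. It holds at every iteration if $\tau\le3/2$ and the starting point is not optimal, and neither restriction can be dropped. After $\gamma^{-\tau}$ iterations the true order is $\Theta(\gamma^{1-\tau})$, so the inefficiency is worse than was claimed. For small learning rates, the same identity also proves the two convergence theorems of that paper.

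## 1 Introduction

Consider minimizing an empirical risk $R_S$ over $\mathbf w\in\mathbb R^d$, given unbiased estimates $\mathbf g^k$ of $\nabla R_S(\mathbf w^k)$. SHB adds the momentum of [Polyak, 1964] to stochastic gradient descent (SGD). From a fixed point $\mathbf w^0=\mathbf w^1$, it computes

$$\mathbf w^{k+1}=\mathbf w^k-\gamma\mathbf g^k+\beta(\mathbf w^k-\mathbf w^{k-1}),\qquad k\ge1,\tag{1}$$

where $\gamma>0$ and $0\le\beta<1$. The experiments of [Deng *et al.*, 2024] show that a value such as $\beta=0.99$ helps at first and hurts later. Their Theorem 2 accounts for the harm, and it is the main subject of this paper.

### 1.1 The Statement at Issue: Inefficiency of Heavy Ball

Let $R_S$ be a strongly convex quadratic with minimizer $\mathbf w^*$, and let the gradient noise have a constant nonzero covariance. Put

$$D_k:=\mathbb E\|\mathbf w^k-\mathbf w^*\|^2+\mathbb E\|\mathbf w^{k-1}-\mathbf w^*\|^2 .$$

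For small $\gamma=\Theta(\epsilon)$ and $1-\beta=\Theta(\gamma^\tau)$ with $1\le\tau\le2$, that theorem asserts $D_k=\Theta(\gamma^{2-\tau})$ for all $k\ge1$. Three comments are needed.

- **The hypotheses.** The theorem imports the conditions of their Theorem 1. One of these ties $\beta$ to the strong convexity constant. With that constant fixed, it forces $1-\beta=\Theta(\sqrt\gamma)$, which excludes $\tau\ge1$. We drop this condition and keep the others.
- **The lower bound.** This is the half that shows SHB to be inefficient. It can fail during an initial phase, and it is correct afterwards.
- **The upper bound.** This half is false for every admissible $\tau$, because $D_k$ is eventually larger by a factor of order $1/\gamma$.

### 1.2 Contributions

All results below concern strongly convex quadratics and a learning rate that is at most the reciprocal of the largest curvature.

- We show that a quadratic energy of two consecutive iterates obeys an exact first-order recursion. Under constant noise covariance, this proves in a few lines that $D_k\ge\frac12\gamma^2\sigma^2(1+\beta+\dots+\beta^{k-2})$ for every $k$ and $\beta$, where $\sigma^2$ is the noise variance. No eigenvalue of the iteration matrix is computed.
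- In the setting of Section 1.1, we prove the sharp order $\Theta(\gamma^{1-\tau})$ for $k\ge\gamma^{-\tau}$. We also give the range in which the printed lower bound holds from $k=1$ on. See Section 3.2.
- For bounded noise variance and small $\gamma$, we derive Theorems 1 and 3 of [Deng *et al.*, 2024] from the same recursion. See Sections 3.1 and 3.3. The three matrix lemmas of that paper are never used.

### 1.3 Related Work

The spectral treatment of heavy ball on quadratics goes back to [Polyak, 1964]. [Deng *et al.*, 2024] follow it and reduce their theorems to upper and lower estimates for powers of the iteration matrix. [Ganesh *et al.*, 2023] prove sample complexity lower bounds for all learning rates and momenta when the noise is nondegenerate. They split the iteration matrix into $2\times2$ blocks and analyze the eigenvalues of each block.

A second line of work obtains the stationary variance from an algebraic Lyapunov equation [Gitman *et al.*, 2019; Mohammadi *et al.*, 2022; Sahu *et al.*, 2026]. The limiting order $\gamma/(1-\beta)$ is known from such calculations, and we do not claim it as new. They describe the limit $k\to\infty$, whereas the theorem at issue concerns finite $k$.

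Our energy is also known in the absence of noise, where its decay is Cassini's identity for second-order recurrences. [Merkulov and Oseledets, 2023] use it as a Lyapunov function for heavy ball. [Orvieto, 2023] uses the case $\beta=1$, which is the invariant of the Störmer–Verlet scheme. The preprint [arXiv:2612.10227] uses a Verlet energy to prove accelerated rates on strongly convex quadratics. These are the closest precedents for our method. Our addition is to keep the noise term exactly and to extract finite-time bounds in both directions. The second-moment calculation in Appendix A.1 is in the spirit of the classical Yule–Walker equations.

## 2 Preliminaries

### 2.1 Notation

Throughout, $R_S$ is quadratic with Hessian $\mathbf A$, where $\nu\mathbf I\preceq\mathbf A\preceq L\mathbf I$ and $\nu>0$, and we assume $\gamma L\le1$. We write

$$\mathbf z^k:=\mathbf w^k-\mathbf w^*,\qquad u_k:=(\mathbb E\|\mathbf z^k\|^2)^{1/2},\qquad \mathbf e^k:=\mathbf g^k-\nabla R_S(\mathbf w^k),$$

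so that $D_k=u_k^2+u_{k-1}^2$. We also put $\mathbf M:=(1+\beta)\mathbf I-\gamma\mathbf A$ and $m:=1+\beta-\gamma\nu$. Then $\mathbf 0\preceq\mathbf M\preceq m\mathbf I$ and $m\le2$.

Asymptotic notation refers to $\gamma\to0$ with the objective, the noise level and $\mathbf w^1$ fixed. Hidden constants never depend on $k$ or $\gamma$, and $\widetilde{\mathcal O}$ also hides logarithms.

### 2.2 Assumptions

**Assumption 1.** *For all $k\ge1$, $\mathbb E[\mathbf e^k\mid\mathbf e^1,\dots,\mathbf e^{k-1}]=\mathbf 0$ and $\mathbb E\|\mathbf e^k\|^2\le\sigma^2$, where $\sigma>0$.*

The analysis of [Deng *et al.*, 2024] uses independent centered noise, which is a special case.

**Assumption 2.** *In addition, $\mathbb E[\mathbf e^k(\mathbf e^k)^\top]=\Sigma$ for all $k$, and $\sigma^2=\mathrm{Tr}(\Sigma)>0$.*

The matrix $\Sigma$ may be singular and need not commute with $\mathbf A$.

## 3 Heavy Ball Accumulates Noise When $\beta$ Is Close to 1

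**Main Techniques.** In our notation, (1) reads

$$\mathbf z^{k+1}=\mathbf M\mathbf z^k-\beta\mathbf z^{k-1}-\gamma\mathbf e^k,\qquad\mathbf z^0=\mathbf z^1.\tag{2}$$

We follow a single number, the *energy*

$$q_k:=u_k^2-\mathbb E\langle\mathbf z^k,\mathbf M\mathbf z^{k-1}\rangle+\beta u_{k-1}^2 .$$

Substitute (2) into $q_{k+1}$. Since $\mathbf e^k$ is centered given the past and $\mathbf M$ is symmetric,

$$\begin{aligned}
q_{k+1}&=\beta u_k^2+\mathbb E\langle\mathbf z^{k+1},\ \mathbf z^{k+1}-\mathbf M\mathbf z^k\rangle\\
&=\beta u_k^2-\mathbb E\langle\mathbf M\mathbf z^k-\beta\mathbf z^{k-1}-\gamma\mathbf e^k,\ \beta\mathbf z^{k-1}+\gamma\mathbf e^k\rangle\\
&=\beta q_k+\gamma^2\,\mathbb E\|\mathbf e^k\|^2 .
\end{aligned}$$

Moreover, $q_1=\gamma\langle\mathbf z^1,\mathbf A\mathbf z^1\rangle\in[0,\gamma Lu_1^2]$. Solving the recursion proves our first lemma.

**Lemma 1.** *Under Assumption 1, for all $k\ge1$,*

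$$q_k\le\beta^{k-1}\gamma\langle\mathbf z^1,\mathbf A\mathbf z^1\rangle+p_k,\qquad\text{where}\quad p_k:=\gamma^2\sigma^2\,\frac{1-\beta^{k-1}}{1-\beta}.\tag{3}$$

*Under Assumption 2, equality holds.*

The second lemma is the Cauchy–Schwarz inequality, applied to the middle term of $q_k$.

**Lemma 2.** *For all $k\ge1$,*

$$\big|\,q_k-u_k^2-\beta u_{k-1}^2\,\big|\le m\,u_ku_{k-1}.\tag{4}$$

Since $m\le2$, Lemma 2 gives $q_k\le(u_k+u_{k-1})^2\le2D_k$. Under Assumption 2, Lemma 1 then yields

$$D_k\ \ge\ \frac{q_k}{2}\ \ge\ \frac{\gamma^2\sigma^2}{2}\cdot\frac{1-\beta^{k-1}}{1-\beta}\qquad\text{for all }k\ge1.\tag{5}$$

This is the entire proof of inefficiency: when $1-\beta=\Theta(\gamma^\tau)$ and $k\ge\gamma^{-\tau}$, the right side is $\Theta(\gamma^{2-\tau})$. At every $k$, it has the same order as the bound obtained by inserting Lemma 2 of [Deng *et al.*, 2024] into their equation (3).

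The theorems below are numbered to match that paper. Their remaining proofs are in the Appendix.

### 3.1 Why Large Momentum Helps at First

**Theorem 1.** *Let Assumption 1 hold and $(1-\sqrt{\gamma\nu})^2\le\beta<1$. For all $k\ge1$,*

$$u_k\le\big(1+(k-1)\sqrt{\gamma L}\big)\beta^{(k-1)/2}u_1+\frac{2\gamma\sigma}{(1-\beta)^{3/2}}.\tag{6}$$

*In particular, let $\beta=(1-\sqrt{\gamma\nu})^2+\varrho$ with $0\le\varrho\le\gamma\nu$, and let $\gamma$ be small enough in terms of $\nu,L,\sigma,u_1$. Then, with $C_1=21\sqrt{L/\nu}$, for all $k\ge1$,*

$$\mathbb E\|\mathbf w^k-\mathbf w^*\|^2\le\frac{4C_1^2\|\mathbf w^1-\mathbf w^*\|^2}{\gamma\nu}(1-\sqrt{\gamma\nu})^{2k}+\frac{\sqrt\gamma\,C_1^2\sigma^2}{\nu^{3/2}}.\tag{7}$$

Inequality (7) is the bound of [Deng *et al.*, 2024], with an explicit constant. They need $\varrho>0$ to separate the eigenvalues of the iteration matrix. Here $\varrho=0$ is allowed.

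### 3.2 Why It Hurts in the Long Run

Our main theorem holds at every iteration and has explicit constants.

**Theorem 2.** *Let Assumptions 1 and 2 hold, so that $q_k$ equals the right side of (3). For all $k\ge1$:*

*(a) $D_k\ge q_k/2$.*

*(b) $D_k\le 8q_k/(\gamma\nu)$, provided that $\beta\ge\frac12$ and $(1-\sqrt\beta)^2\le\gamma\nu/2$.*

*(c) The variance of the iterate satisfies*

$$\mathbb E\|\mathbf w^k-\mathbb E\mathbf w^k\|^2\ge\frac{p_k}{6k^{-2}+12(1-\beta+\gamma L)} .$$

Part (a) is (5). Parts (b) and (c) go further and identify the true order of the error.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $1-\beta=\Theta(\gamma^\tau)$ with $1\le\tau\le2$, and let $\gamma$ be small enough.*

*(i) $D_k=\mathcal O(\gamma^{1-\tau})$ for all $k\ge1$, and $D_k=\Theta(\gamma^{1-\tau})$ for all $k\ge\gamma^{-\tau}$.*

*(ii) $D_k=\Omega(\gamma^{2-\tau})$ for all $k\ge\max\{\gamma^{-\tau/3},\gamma^{1-\tau}\}$. If $\tau\le3/2$ and $\mathbf w^1\ne\mathbf w^*$, this holds for all $k\ge1$.*

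*(iii) Neither condition in the last sentence can be removed. If $\mathbf w^1=\mathbf w^*$, then $D_1=0$. If $d=1$, then for every starting point some $k$ has $D_k=\mathcal O(\sqrt\gamma)$, which is $o(\gamma^{2-\tau})$ when $\tau>3/2$.*

Part (i) refutes the printed upper bound and replaces it. For $k\ge\gamma^{-\tau}$, the printed order $\gamma^{2-\tau}$ is that of the energy $q_k$, and the error is $\Theta(1/\gamma)$ times larger.

The qualitative conclusion of [Deng *et al.*, 2024] becomes stronger. SGD with the same learning rate reaches error $\mathcal O(\gamma)$, by Theorem 3 with $\beta=0$. In contrast, SHB stalls at a constant error already for $\tau=1$.

### 3.3 Why Moderate Momentum Speeds Up Convergence

**Theorem 3.** *Let Assumption 1 hold and $\gamma L\le(1-\beta)^2/4$. For all $k\ge1$,*

$$u_k^2\le3\Big(1-\frac{\gamma\nu}{1-\beta}\Big)^{2(k-1)}u_1^2+\frac{4\gamma\sigma^2}{(1-\beta)\nu}.\tag{8}$$

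*In particular, fix $\beta_0<1$ and $0<c\le(1-\beta_0)\nu/(8\sigma^2)$, and let $\gamma=c\epsilon$ with $\epsilon$ small enough. For every $\beta\in[0,\beta_0]$, SHB attains $\mathbb E\|\mathbf w^K-\mathbf w^*\|^2\le\epsilon$ with $K=\widetilde{\mathcal O}\big(\frac{1-\beta}{\epsilon\nu}\big)$.*

At a fixed learning rate, momentum improves the rate in (8) by the factor $1/(1-\beta)$. It raises the noise term by the same factor.

## 4 Concluding Remarks

On a quadratic, each step of SHB multiplies the energy by $\beta$ and adds $\gamma^2\mathbb E\|\mathbf e^k\|^2$ to it. This fact and Cauchy–Schwarz suffice to prove inefficiency near $\beta=1$, as well as the two convergence theorems. The identity relies on a constant Hessian, and we claim nothing for other objectives. Two questions remain. 1) Does an approximate identity survive when the Hessian varies slowly? 2) Can a time-dependent energy handle the descending warmup schedule of [Deng *et al.*, 2024]?

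## Appendix A: Proofs

### A.1 Proof of Theorem 2

Part (a) was proved in (5).

**(b)** By hypothesis,

$$m=2\sqrt\beta+(1-\sqrt\beta)^2-\gamma\nu\le2\sqrt\beta\,(1-\gamma\nu/4).\tag{9}$$

Since $2\sqrt\beta\,u_ku_{k-1}\le u_k^2+\beta u_{k-1}^2$, Lemma 2 gives

$$q_k\ge\frac{\gamma\nu}4\,(u_k^2+\beta u_{k-1}^2)\ge\frac{\gamma\nu}8\,D_k .$$

**(c)** The case $k=1$ is trivial, so let $k\ge2$. Put $\boldsymbol\xi^j:=\mathbf z^j-\mathbb E\mathbf z^j$, $v_j:=\mathbb E\|\boldsymbol\xi^j\|^2$ and $\eta:=1-\beta+\gamma L$.

The sequence $\boldsymbol\xi^j$ solves (2) from a zero start. Hence $\boldsymbol\xi^j=\sum_{i=1}^{j-1}\mathbf H_i\mathbf e^{j-i}$ for deterministic matrices $\mathbf H_i$ that do not depend on $j$. It follows that $v_j=\sum_{i=1}^{j-1}\mathrm{Tr}(\mathbf H_i\Sigma\mathbf H_i^\top)$ is nondecreasing, with $v_0=v_1=0$.

By Lemma 1, the energy of $\boldsymbol\xi^j$ is $p_j$. Pairing (2) with $\boldsymbol\xi^{j-1}$ therefore gives $\mathbb E\langle\boldsymbol\xi^{j+1},\boldsymbol\xi^{j-1}\rangle=v_j-p_j$.

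Now take mean squared norms in $\boldsymbol\xi^{j+1}+\beta\boldsymbol\xi^{j-1}=\mathbf M\boldsymbol\xi^j-\gamma\mathbf e^j$. Since $\mathbf M\succeq(2-\eta)\mathbf I\succeq\mathbf 0$,

$$v_{j+1}+2\beta(v_j-p_j)+\beta^2v_{j-1}\ge(4-4\eta)v_j+\gamma^2\sigma^2 .$$

Using $\beta\le1$ and $2\beta p_j+\gamma^2\sigma^2\ge p_{j+1}$, we get

$$(v_{j+1}-2v_j+v_{j-1})+4\eta v_j\ge p_{j+1}.$$

Multiply by $k-j$ and sum over $1\le j\le k-1$. The second differences telescope to $v_k$. On the left we use $v_j\le v_k$. On the right we use $p_{j+1}\ge\frac j{k-1}p_k$, which holds because $1,\beta,\beta^2,\dots$ is nonincreasing. The result is

$$(1+2\eta k^2)\,v_k\ge\frac{p_k}{k-1}\sum_{j=1}^{k-1}j(k-j)=\frac{k(k+1)}6\,p_k\ge\frac{k^2}6\,p_k.\qquad\blacksquare$$

### A.2 Proof of Corollary 1

Here $1-\beta=\mathcal O(\gamma)$. Thus $\eta=\mathcal O(\gamma)$, and the conditions of Theorem 2(b) hold for small $\gamma$. From $1-\beta^n\ge1-e^{-n(1-\beta)}\ge\frac12\min\{n(1-\beta),1\}$ and Theorem 2(c),

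$$D_k\ge v_k=\Omega\big(\gamma^2\min\{k,\gamma^{-\tau}\}\min\{k^2,\gamma^{-1}\}\big)\qquad\text{for }k\ge2.\tag{10}$$

Part (b) uses only Lemma 2, so it applies to any solution of (2). We will apply it to $\boldsymbol\xi^k$, whose energy is $p_k$. We will also apply it to the noise-free sequence $\boldsymbol\mu^k:=\mathbb E\mathbf z^k$, whose energy is at most $\gamma Lu_1^2$.

**(i)** By (3), $q_k=\mathcal O(\gamma+\gamma^{2-\tau})=\mathcal O(\gamma^{2-\tau})$, so Theorem 2(b) gives the upper bound. For $k\ge\gamma^{-\tau}$, (10) gives the lower bound.

**(ii)** If $k^3\ge\gamma^{-\tau}$ and $k/\gamma\ge\gamma^{-\tau}$, the product of the two minima in (10) is at least $\gamma^{-\tau}$. This proves the first claim.

For the second claim, part (b) gives $\|\boldsymbol\mu^k\|\le Bu_1$ with $B:=\sqrt{8L/\nu}$. Since

$$\boldsymbol\mu^{k+1}-\boldsymbol\mu^k=\beta(\boldsymbol\mu^k-\boldsymbol\mu^{k-1})-\gamma\mathbf A\boldsymbol\mu^k,$$

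summing twice gives $\|\boldsymbol\mu^k-\mathbf z^1\|\le k^2\gamma LBu_1/2$. If $k^2\gamma LB\le1$, then $D_k\ge\|\boldsymbol\mu^k\|^2\ge u_1^2/4=\Omega(1)$. Otherwise $k=\Omega(\gamma^{-1/2})$, and (10) gives $D_k=\Omega(\sqrt\gamma)$. Both bounds are $\Omega(\gamma^{2-\tau})$ when $\tau\le3/2$.

**(iii)** The first example is immediate. For the second, let $d=1$ and $\mathbf A=\nu=L$. By (9), $\mathbf M=2\sqrt\beta\cos\theta$ with $\sqrt{\gamma\nu/2}\le\theta<\pi/2$. Hence $\boldsymbol\mu^k=C\beta^{k/2}\cos(k\theta+\phi)$ for some $C$ and $\phi$. So $\boldsymbol\mu^k\boldsymbol\mu^{k-1}\le0$ for some $1\le k\le1+\pi/\theta=\mathcal O(\gamma^{-1/2})$.

At this $k$, the middle term of the energy of $\boldsymbol\mu$ is nonnegative. Therefore $|\boldsymbol\mu^k|^2+\beta|\boldsymbol\mu^{k-1}|^2\le\gamma Lu_1^2$. Part (b) also gives $v_k+v_{k-1}\le8p_k/(\gamma\nu)\le8\gamma\sigma^2k/\nu$. Together these yield $D_k=\mathcal O(\sqrt\gamma)$. $\blacksquare$

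### A.3 Proof of Theorem 1

The hypothesis says that $m\le2\sqrt\beta$, so Lemma 2 gives $(u_k-\sqrt\beta\,u_{k-1})^2\le q_k$. By Lemma 1,

$$u_k\le\sqrt\beta\,u_{k-1}+\beta^{(k-1)/2}\sqrt{\gamma L}\,u_1+\frac{\gamma\sigma}{\sqrt{1-\beta}} .$$

Unrolling this, with $1-\sqrt\beta\ge(1-\beta)/2$, proves (6).

To pass to (7), put $s:=\sqrt{\gamma\nu}\le\frac12$, $\kappa:=L/\nu$ and $N:=\gamma^{1/4}\sigma/\nu^{3/4}$. Then $1-\beta\ge2s-2s^2\ge s$, so the second term of (6) is at most $2N$. Call the first term $b_k$.

- If $k\le s^{-2}$, then $\beta\le(1-s)^2(1+4s^2)$ gives $\beta^{(k-1)/2}\le2e^2(1-s)^k$. Also $1+(k-1)\sqrt{\gamma L}\le2\sqrt\kappa/s$. Hence $b_k\le4e^2\sqrt\kappa\,(1-s)^ku_1/s$.
- If $k>s^{-2}$, then $b_k\le\sqrt\kappa\,(1+t)e^{-t/2}u_1$ with $t=s(k-1)\ge1/s-s$. This is exponentially small in $1/\sqrt\gamma$, uniformly in $k$. Hence $b_k\le N$ for small $\gamma$.

In both cases $u_k\le4e^2\sqrt\kappa\,(1-s)^ku_1/s+3N$. Squaring gives (7), since $32e^4\kappa\le4C_1^2$ and $18\le C_1^2$. $\blacksquare$

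### A.4 Proof of Theorem 3

Put $r:=1-\gamma\nu/(1-\beta)$. The hypothesis gives $r^2\ge1-(1-\beta)/2$, and so $1-\beta/r^2\ge(1-\beta)/2$.

From $1/r\ge2-r$ we get $m\le r+\beta/r$. Hence $m\,u_ku_{k-1}\le\frac12(1+\beta/r^2)(u_k^2+r^2u_{k-1}^2)$, and Lemma 2 gives

$$q_k\ge\tfrac12(1-\beta/r^2)\,(u_k^2-r^2u_{k-1}^2).$$

By Lemma 1,

$$u_k^2\le r^2u_{k-1}^2+\frac4{1-\beta}\Big(\beta^{k-1}\gamma Lu_1^2+\frac{\gamma^2\sigma^2}{1-\beta}\Big).$$

Unroll this, using $\sum_{j\ge0}(\beta/r^2)^j\le2/(1-\beta)$ and $\sum_{j\ge0}r^{2j}\le(1-\beta)/(\gamma\nu)$. We obtain

$$u_k^2\le\Big(1+\frac{8\gamma L}{(1-\beta)^2}\Big)r^{2(k-1)}u_1^2+\frac{4\gamma\sigma^2}{(1-\beta)\nu},$$

which implies (8).

For $\gamma=c\epsilon$, the second term of (8) is at most $\epsilon/2$. So is the first, once $k\ge1+\frac{1-\beta}{2c\epsilon\nu}\ln(1+6u_1^2/\epsilon)$. $\blacksquare$
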